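# A sharp $1/\log^2 N$ law for the synchronization of lossy multi-converter lattices under fluctuating power input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identical DC/AC converters under matching control on a rectangular lattice with longest side $N$, keeping all DC-link, filter and line dynamics. We assume that the uniform steady state satisfies a size-uniform eigenvalue condition and that the effective line conductance is nonzero. DC input fluctuations of amplitude $\delta$, arbitrary in space and time, then produce a worst-case line angle of exact order $\sqrt\delta\,\log(1+N\sqrt\delta)$, as long as this quantity is small. At nominal input, the region of attraction contains all states whose local deviations lie below a size-independent bound, however large their total angle spread. Under explicit parameter conditions, the smallest amplitude that can cause a pole slip is of exact order $1/\log^2N$ for large $N$. Without transfer conductances it is $O(1/N)$. The constants do not depend on $N$, but they are not explicit.

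## I. INTRODUCTION

Wind and solar units do not deliver constant power. Clouds and gusts move across a grid and create patterns of surplus and deficit that no dispatch anticipates. As the number of converters grows, one needs to know how large these fluctuations may be before synchronism is lost, and how this margin depends on the size of the grid.

*Literature review:* Matching control [2] makes the frequency of a converter follow its DC voltage. Jouini and Sun [1] studied a network of such converters with dynamic filters and lossy dynamic lines. For a constant feasible input, they derived local asymptotic stability of the steady state set from an eigenvalue condition. They left open the size of the region of attraction and the global analysis with transfer conductances, for which no general energy function exists [3]. Large-signal conditions for reduced models include [4] and, for bounded time-varying disturbances in lossless networks, [5].

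The dependence on size has mainly been studied for first-order phase oscillators with *constant* mismatch. Large disordered lattices with sinusoidal coupling do not lock [6]. Non-odd coupling, which corresponds to line losses, changes the picture [7], [8]. The analyses and simulations in [9], [10] indicate a locking threshold that is essentially independent of size, although relaxation can be exponentially slow [11]. A main tool in this literature is the approximation by a viscous Hamilton–Jacobi equation and its Cole–Hopf transform. For reaction–diffusion systems, this approximation has been justified on long finite time intervals [12], and globally in time for bounded phase modulations without forcing [13], [14].

The closest precedent for our scaling law is due to Khanin, Khmelev and Sobolevskii [15]. For quadratic kinetic energy and a time-dependent potential that is bounded together with its gradient, they showed that velocities of Lagrangian minimizers grow at most logarithmically with the time horizon, and that this is sharp. The logarithm below, and its origin in equal contributions from all dyadic scales, go back to them. Their argument rests on an exact variational formula. The converter model has inertia, memory and couplings of both signs, so neither such a formula nor a maximum principle is available.

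*Contributions:* We ask two questions about the full-order model of [1]. i) Which time-varying inputs and initial states can never destroy synchronism? ii) How small can a fluctuation be and still destroy it? We answer both up to constants, for identical components on rectangular lattices of any dimension, near the uniform operating point. Define
$$\Gamma_N(\delta)=\sqrt\delta\,\log(1+N\sqrt\delta).$$

For the first question, we assume a size-uniform eigenvalue condition and a nonzero effective line conductance. Theorem IV.5 bounds all local deviations, for all time, by a constant times the sum of their initial size and $\Gamma_N(\delta)$, provided that this sum is small. Its main ingredient is a comparison lemma for the full-order system, which replaces the maximum principle.

For the second question, Theorem IV.6 constructs inputs that attain this bound. Under explicit parameter conditions, the pole-slip margin is therefore of exact order $1/\log^2N$ (Corollary V.2). Transfer conductances thus raise the margin from at most order $1/N$ to almost constant, but they do not make it size-independent. To our knowledge, this law has not been established before, even for lattices of first-order phase oscillators.

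*Paper organization:* Section II presents the model. Section III describes its steady states and derives an exact equation for the angles. Section IV proves the main results. Section V gives explicit conditions and interprets the results, and Section VI checks the conditions for the parameters of [1].

*Notation:* The letters $C,c$ denote positive constants that depend only on the component parameters and the lattice dimension $d$. They may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. On $\mathbb Z^d$, $\nabla$ is the vector of forward differences, and bounds on it are componentwise. The Laplacian $\mathcal L=\nabla^\top\nabla$ has the Fourier symbol $\lambda(q)=\sum_a2(1-\cos q_a)\in[0,4d]$. On $\mathbb R^d$, the gradient is $\partial_x$ and the Laplacian is $\partial_x^2$. We write $j=\sqrt{-1}$.

## II. POWER SYSTEM MODEL UNDER MATCHING CONTROL

### A. Multi-converter dynamics

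The converters occupy $\{1,\dots,N_1\}\times\dots\times\{1,\dots,N_d\}$, where $N=N_1=\max_aN_a\ge4$. Nearest neighbors are joined by identical lines, with incidence matrix $\mathcal B$. Thus $d=1$ is a feeder and $d=2$ is a planar mesh. We identify $\mathbb R^2$ with $\mathbb C$ and rotate the $dq$ frame by a quarter turn. The model of [1] then reads, with products taken nodewise,
$$\begin{aligned}
\dot\gamma&=\eta(v_{dc}-v_{dc}^*),\\
C_{dc}\dot v_{dc}&=-K_p(v_{dc}-v_{dc}^*)-\tfrac\mu2\operatorname{Re}(e^{-j\gamma}i)+u(t),\\
L_f\,\dot i&=-Z_Ri+\tfrac\mu2v_{dc}e^{j\gamma}-v,\\
C_f\dot v&=-Z_Cv+i-\mathcal Bi_\ell,\\
L_\ell\,\dot i_\ell&=-Z_\ell i_\ell+\mathcal B^\top v .
\end{aligned}\tag{1}$$
Here $Z_R=R_f+j\omega^*L_f$, $Z_C=G_f+j\omega^*C_f$ and $Z_\ell=R_\ell+j\omega^*L_\ell$. All parameters are positive. The DC input $u$ is bounded and measurable, and the state $z=(\gamma,v_{dc},i,v,i_\ell)$ exists for all $t\ge0$. We follow the angles as continuous real-valued functions and call the components of $\nabla\gamma$ the *line angles*.

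### B. The AC circuit as a convolution

We extend states and inputs periodically to $\mathbb Z^d$ by reflection in the planes $k_a=\frac12$ and $k_a=N_a+\frac12$. Lines that cross these planes carry no current, so the extension solves (1) on $\mathbb Z^d$.

Space-time points are written $X=(k,t)$. Shifts are written $\xi=(l,t')\in\mathbb Z^d\times[0,\infty)$, with $|\xi|=|l|_1+t'$, and $\int d\xi$ denotes the sum over $l$ and the integral over $t'$. We identify a causal convolution with its Laplace–Fourier symbol.

A symbol $\mathsf K(s,q)$ is *admissible* if it is a strictly proper rational function of $s$, its coefficients are trigonometric polynomials in $q$, and its denominator is monic and Hurwitz for every real $q$. By compactness, the poles stay uniformly in the left half-plane for $q$ in a complex strip. Shifting contours then bounds the kernel by $C_{\mathsf K}e^{-c_{\mathsf K}|\xi|}$.

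The last three equations in (1) form a linear circuit driven by $\frac\mu2v_{dc}e^{j\gamma}$. Without this source, the stored energy decays exponentially in every Fourier mode. Hence the free response has a kernel bounded by $Ce^{-c|\xi|}$, and the transfer functions from the source are admissible. The one to $i$ is
$$y(s,\lambda)=\Big[Z_R+sL_f+\Big(Z_C+sC_f+\frac{\lambda}{Z_\ell+sL_\ell}\Big)^{-1}\Big]^{-1},\tag{2}$$
and we denote its kernel by $Y$. With $\alpha=1+Z_RZ_C$, a direct calculation gives
$$y(0,\lambda)-y(0,0)=\frac{\lambda}{\zeta(\lambda)},\qquad \zeta(\lambda)=\alpha^2Z_\ell+\lambda\alpha Z_R.\tag{3}$$
We call $\zeta$ the effective line impedance.

## III. CHARACTERIZATION OF THE STEADY STATES

### A. Steady state set

Let $\kappa=\mu^2v_{dc}^*/4$ and $u^*=\kappa\operatorname{Re}y(0,0)$. For $u\equiv u^*$, system (1) has the steady state $z^*$ given by
$$\gamma=0,\quad v_{dc}=v_{dc}^*,\quad i^*=\tfrac\mu2v_{dc}^*y(0,0),\quad v^*=i^*/Z_C,\quad i_\ell=0 .$$
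A common shift of the angles, together with the same rotation of the AC signals, generates the steady state set $\mathcal S(z^*)$ of [1]. We measure the deviation from it by
$$[z]=\max\big\{\|\nabla\gamma\|_\infty,\ \eta\|v_{dc}-v_{dc}^*\|_\infty,\ \|i-e^{j\gamma}i^*\|_\infty,\ \|v-e^{j\gamma}v^*\|_\infty,\ \|i_\ell\|_\infty\big\}.\tag{4}$$
This quantity vanishes exactly on $\mathcal S(z^*)$. It is local: the bound $[z]\le\varepsilon$ allows a total angle spread of order $\varepsilon N$.

### B. An exact equation for the angles

Set $M=C_{dc}/\eta$, $D=K_p/\eta$ and $h=\frac{\mu^2}4\big(v_{dc}^*Y-\frac j\eta\partial_tY\big)$ on positive times. Write $w_\xi(X)=w(X)-w(X-\xi)$ and $\Psi(\xi,\theta)=\operatorname{Re}(h(\xi)e^{-j\theta})$. Define
$$\mathcal F[\gamma]=M\ddot\gamma+D\dot\gamma+\int\Psi(\xi,\gamma_\xi)\,d\xi .\tag{5}$$

**Lemma III.1 (Angle equation).** *Let $z$ solve (1) with $[z(0)]=\varepsilon_0$ and $|u-u^*|\le\delta$. Then $\gamma$ extends to $t<0$, with $|\nabla\gamma|,|\dot\gamma|\le C\varepsilon_0$ there and $\gamma(t)=\gamma(0)$ for $t\le-1$, so that*
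$$\mathcal F[\gamma]=u^*+f,\qquad\|f(t)\|_\infty\le\delta+C\varepsilon_0e^{-c\max(t,0)}.\tag{6}$$
*For $t\ge0$,*
$$[z(t)]\le C\varepsilon_0e^{-ct}+C\sup_{t'\le t}e^{-c(t-t')}\big(\|\nabla\gamma(t')\|_\infty+\|\dot\gamma(t')\|_\infty\big).\tag{7}$$
*Conversely, every smooth angle profile on the lattice that vanishes for $t\le0$ is produced from $z^*$ by the input $u=\mathcal F[\gamma]$.*

*Proof.* For $t<0$, set $\gamma(t)=\gamma(0)+\vartheta(t)\dot\gamma(0)$ and $v_{dc}=v_{dc}^*+\dot\gamma/\eta$. Here $\vartheta$ is smooth, $\vartheta(0)=0$, $\dot\vartheta(0)=1$, and $\vartheta=0$ for $t\le-1$.

Let $\tilde x$ be the response of the AC circuit to this entire history. The source at $X-\xi$ differs from $\frac\mu2v_{dc}^*e^{j\gamma(X)}$ by at most $C(|\dot\gamma(X-\xi)|+|\gamma_\xi(X)|)$. Thus $\tilde x$ obeys the bound (7). In particular, it differs from the true AC state by $O(\varepsilon_0)$ at $t=0$, and hence by $O(\varepsilon_0e^{-ct})$ afterwards. This proves (7).

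We have $v_{dc}e^{j\gamma}=(v_{dc}^*-\frac j\eta\partial_t)e^{j\gamma}$, and $Y$ at time zero is $1/L_f$ times the identity. Integration by parts gives
$$\tfrac\mu2\,\tilde i=h*e^{j\gamma}-\frac{j\mu^2}{4\eta L_f}e^{j\gamma}.$$
The last term does not contribute to $\operatorname{Re}(e^{-j\gamma}\tilde i)$, so the second equation in (1) yields (6). The same calculation and uniqueness of solutions give the converse. ∎

### C. Steady state map and linearization

For a traveling wave $\gamma=p\cdot k+\Omega t$, the operator (5) reduces to the steady state map
$$F(p,\Omega)=D\Omega+\tfrac{\mu^2}4\big(v_{dc}^*+\Omega/\eta\big)\operatorname{Re}y(j\Omega,\lambda(p)).\tag{8}$$
If all second derivatives of a function $\varphi(x,t)$ are bounded by $\nu$, Taylor's formula gives
$$|\mathcal F[\varphi]-F(\partial_x\varphi,\partial_t\varphi)|\le C\nu .\tag{9}$$

The linearization of $\mathcal F$ at zero is $\mathcal Aw=M\ddot w+D\dot w+\int\operatorname{Im}h(\xi)\,w_\xi\,d\xi$. With $y^\dagger(s,\lambda)=\overline{y(\bar s,\lambda)}$, its symbol is
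$$\Delta(s,\lambda)=Ms^2+Ds+\frac{\mu^2s}{8\eta}(y+y^\dagger)-\frac\kappa{2j}(y-y^\dagger)+\kappa\operatorname{Im}y(0,0).\tag{10}$$
The eigenvalues of the Jacobian at $z^*$ in the closed right half-plane are the zeros of $\Delta(\cdot,\lambda)$ there, where $\lambda$ runs through the Laplacian spectrum. Our first assumption is therefore a size-uniform form of the eigenvalue condition in [1].

**Assumption 1.** We have $\Delta(s,\lambda)\ne0$ for $\operatorname{Re}s\ge0$ and $\lambda\in[0,4d]$, except at $(0,0)$. Moreover, $m_0=\partial_s\Delta(0,0)>0$ and $b_0=\partial_\lambda\Delta(0,0)>0$.

**Assumption 2.** The effective line conductance is nonzero, that is, $a_0=\kappa\operatorname{Re}(1/\zeta(0))\ne0$.

Section V gives explicit conditions for both. We can decompose
$$\Delta=s\,m(s)+\lambda\,n(s,\lambda),\qquad m(s)=Ms+D+m_1(s).\tag{11}$$
Under Assumption 1, the symbols $m_1$, $n$ and $1/m$ are admissible, with $m(0)=m_0$ and $n(0,0)=b_0$.

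We also have $\partial_\Omega F(0,0)=m_0$ and, by (3), $F(p,0)=u^*+a_0|p|^2+O(|p|^4)$. Hence, near the origin, $F(p,\Omega)-u^*$ is a positive smooth multiple of $\Omega+H(p)$, where
$$H(p)=\frac{a_0}{m_0}|p|^2+O(|p|^4).\tag{12}$$

## IV. SYNCHRONIZATION UNDER FLUCTUATING INPUTS

Assumptions 1 and 2 hold throughout this section. The substitution $(\gamma,h,u)\mapsto(-\gamma,-\bar h,-u)$ preserves the form of (6) and the operator $\mathcal A$, and it reverses the sign of $a_0$. In the upper bounds we may therefore take $a_0>0$, so that $H$ is uniformly convex near zero.

In Sections IV-A to IV-C, $\gamma$ is as in Lemma III.1, $\varepsilon$ is sufficiently small, and
$$\varepsilon_0\le\varepsilon,\qquad|\nabla\gamma|,\ |\dot\gamma|,\ |f|\le\varepsilon\quad\text{for }t\le T.\tag{13}$$

### A. Preliminaries

For $R\ge1$, let $S_R=e^{-R^2\mathcal L}$. The standard random walk bounds are
$$\|\nabla S_R\phi\|_\infty\le C\|\phi\|_\infty/R,\qquad\|\phi-S_R\phi\|_\infty\le CR\|\nabla\phi\|_\infty .$$

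**Lemma IV.1 (Smoothing).** *For $0\le t\le T$ and $R\ge1$,*
$$\|(1-S_R)\nabla\gamma(t)\|_\infty\le C\big(R(\varepsilon^2+\delta)+\varepsilon_0\big),\tag{14a}$$
$$\|\dot\gamma(t)\|_\infty\le C\big(\varepsilon^2+\delta+\varepsilon_0+\sup_{t'\le T}\|\mathcal L\gamma(t')\|_\infty\big),\tag{14b}$$
$$\|S_R\dot\gamma(t)\|_\infty\le C\big(\varepsilon^2+\delta+\varepsilon_0e^{-ct}+\varepsilon/R\big).\tag{14c}$$

*Proof.* We have $\mathcal A\gamma=f+O(\varepsilon^2)$. By (11), $\dot\gamma=m^{-1}(\mathcal A\gamma-n\mathcal L\gamma)$. This gives (14b) and, after applying $S_R$, also (14c).

Let $G$ be the kernel of $1/\Delta$. By Assumption 1, its poles lie in $\operatorname{Re}s\le-c$, except for one simple pole $-\frac{b_0}{m_0}|q|^2+O(|q|^4)$ when $q$ is small. Therefore the $q$-derivatives of order $r'$ of the Fourier transform of $\nabla^rG(t)$ are bounded on $[-\pi,\pi]^d$ by $C(1+t)^{(r'-r)/2}e^{-c|q|^2t}$. Integrating by parts up to $d+1$ times gives
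$$|\nabla^rG(k,t)|\le C(1+t)^{-(d+r)/2}\big(1+|k|/\sqrt{1+t}\big)^{-d-1}.$$
Hence $\|\nabla^rG(t)\|_1\le C(1+t)^{-r/2}$ for $r\le3$. Since $1-S_R=\int_0^{R^2}e^{-\tau\mathcal L}\mathcal L\,d\tau$, it follows that
$$\int_0^\infty\|(1-S_R)\nabla G(t)\|_1\,dt\le C\int_0^\infty\min\{t^{-1/2},R^2t^{-3/2}\}\,dt\le CR .$$

Take a smooth $\vartheta_1$ that equals $1$ for $t\le-1$ and $0$ for $t\ge0$. The function $\gamma-\vartheta_1\gamma(0)$ vanishes for $t\le-1$, so it is the convolution of $G$ with its image under $\mathcal A$. This image is $g_1+g_2$, where both terms are supported in $t\ge-1$ and
$$|g_1|\le C(\varepsilon^2+\delta),\qquad|\nabla g_2|\le C\varepsilon_0e^{-ct}.$$
For $t\ge0$ we thus have $\nabla\gamma=\nabla G*g_1+G*\nabla g_2$, and (14a) follows. ∎

### B. A comparison lemma for the full-order system

Exponential weights are a classical way to absorb quadratic gradient terms [16]. Here they also absorb the inertia, the memory and the negative couplings. The error rate below contains no power of $\varepsilon$, which is what allows us to sum over arbitrarily many scales.

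**Lemma IV.2 (Comparison).** *There are constants $\varepsilon_*,\Lambda>0$ with the following property. Let $\varepsilon\le\varepsilon_*$, $0\le t_0\le t_1\le T$ and $\varsigma\in\{1,-1\}$. Let $\varphi\in C^{1,1}(\mathbb R^d\times\mathbb R)$ have first derivatives bounded by $\varepsilon_*$ and second derivatives bounded by $\nu\le\varepsilon_*$. Suppose that*
$$\varsigma\big(F(\partial_x\varphi,\partial_t\varphi)-u^*\big)\ge-\nu\qquad\text{for }t_0\le t\le t_1 .$$
*Set $w=\varsigma(\gamma-\varphi)$, $E=e^{\Lambda w}$ and $V(t)=\sum_kE(k,t)$. If $V(t_0)<\infty$, then*
$$V(t_1)+c\int_{t_0}^{t_1}\sum_kE\,(|\nabla w|^2+\dot w^2)\,dt\le2V(t_0)\exp\Big(C\int_{t_0}^{t_1}(\nu+\|f\|_\infty)\,dt\Big).\tag{15}$$
*For $\varphi=0$, the same holds with all sums taken over one period.*

*Proof.* We may take $\varepsilon=\varepsilon_*$. We will choose a small $\varrho>0$, then $\Lambda\ge1$, and then $\varepsilon$. Until these choices are made, $C$ does not depend on them.

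Write $V_0=V(t_0)$, $V_1=V(t_1)$, $\langle\phi\rangle=\int_{t_0}^{t_1}\sum_kE\phi\,dt$ and $\|\phi\|_E^2=\langle|\phi|^2\rangle$. Define
$$Q=\|\nabla w\|_E^2+\|\dot w\|_E^2+\varepsilon^2V_0,\qquad Z=\|\dot w\|_E+\|\mathcal Lw\|_E+\varepsilon\sqrt{V_0}.$$

*Step 1: the equation for $w$.* Let $r=\varsigma(\mathcal F[\varphi]-\mathcal F[\gamma])$. Then $|r|\le C\varepsilon$. By (9), $r\ge-\bar r$ on $[t_0,t_1]$, where $\bar r(t)=C\nu+\|f(t)\|_\infty$. Expanding $\Psi$ about $\varphi_\xi$ gives
$$\mathcal Aw=g:=-r-\int\beta(X,\xi)\,w_\xi\,d\xi+O\Big(\int e^{-c|\xi|}w_\xi^2\,d\xi\Big).\tag{16}$$
The coefficient $\beta(X,\xi)=\partial_\theta\Psi(\xi,\varphi_\xi(X))-\partial_\theta\Psi(\xi,0)$ satisfies
$$|\beta|\le C\varepsilon e^{-c|\xi|},\qquad|\beta(X+\xi,\xi)-\beta(X,\xi)|\le C\nu e^{-c|\xi|}.$$

*Step 2: shifts and convolutions.* A shift by $\xi$ changes $E$ by a factor of at most $e^{2\Lambda\varepsilon|\xi|}$. Let $\pi_\xi=C(1+|\xi|)^2e^{C\Lambda\varepsilon|\xi|}$. For small $\varepsilon$, such factors are absorbed by the decay of every kernel used below. If $|\phi|\le C\varepsilon$ for $t\le T$, then
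$$\|\phi(\cdot-\xi)\|_E\le\pi_\xi\big(\|\phi\|_E+\varepsilon\sqrt{V_0}\big),\qquad\Big|\int_{t_0}^{t_1}\sum_k(E\phi)(X-\xi)\,dt-\langle\phi\rangle\Big|\le\pi_\xi\,\varepsilon(V_0+V_1).$$
The terms with $V_0$ and $V_1$ account for the displaced ends of the time window. Summing increments along a path from $X-\xi$ to $X$ also gives $\|w_\xi\|_E\le\pi_\xi\sqrt Q$. In particular, $\|g\|_E\le\|r\|_E+C\varepsilon\sqrt Q$.

For an admissible $\mathsf K$ and such a $\phi$, we claim that
$$\|\mathsf K\phi\|_E\le\big(\sup|\mathsf K|+C_{\mathsf K}\Lambda\varepsilon\big)\|\phi\|_E+C_{\mathsf K}\varepsilon\sqrt{V_0},\tag{17a}$$
$$|\langle\mathsf K\phi\rangle-\mathsf K(0,0)\langle\phi\rangle|\le C_{\mathsf K}\Lambda\sqrt Q\,\big(\|\phi\|_E+\varepsilon\sqrt{V_0}\big)+C_{\mathsf K}\varepsilon(V_0+V_1).\tag{17b}$$
The supremum is over imaginary $s$ and real $q$.

For (17a), the values of $\phi$ before $t_0$ contribute the last term. For the remaining values, commute $\sqrt E$ with $\mathsf K$ and use Plancherel's theorem. The commutator has a kernel bounded by $C_{\mathsf K}e^{-c_{\mathsf K}|\xi|}(e^{\Lambda\varepsilon|\xi|}-1)$, acting on $\sqrt E\,|\phi|$.

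For (17b), write $E(X)\phi(X-\xi)=(E\phi)(X-\xi)+E_\xi(X)\phi(X-\xi)$. Then use $|E_\xi|\le\pi_\xi\Lambda|w_\xi|E$ and the Cauchy–Schwarz inequality.

*Step 3: the time derivative and the Laplacian are of lower order.* For small $\varrho$, Assumption 1 gives
$$|\Delta+\varrho|\ge c(|s|+\lambda+\varrho)\qquad\text{on }\operatorname{Re}s\ge0 .$$
Near the origin this follows from $\Delta=m_0s+b_0\lambda+O((|s|+\lambda)^2)$. Elsewhere it follows from compactness and the growth of $\Delta$ in $s$. Hence $1/(\Delta+\varrho)$ is admissible, and
$$\mathcal Lw=\frac{\lambda}{\Delta+\varrho}\,g+\frac{\varrho\nabla^\top}{\Delta+\varrho}\,\nabla w,\qquad\dot w=m^{-1}(g-n\mathcal Lw).$$
The symbol acting on $\nabla w$ is bounded by $C\varrho\sqrt\lambda/(\lambda+\varrho)\le C\sqrt\varrho$. For small $\varepsilon$, (17a) therefore yields
$$Z\le C\sqrt{\varrho Q}+C_\varrho\big(\|r\|_E+\varepsilon\sqrt{V_0}\big).\tag{18}$$

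*Step 4: testing (16) with $E$.* Integration and summation by parts give
$$\langle\dot w\rangle=\frac{V_1-V_0}\Lambda,\qquad\langle\mathcal Lw\rangle\ge\frac\Lambda2\|\nabla w\|_E^2,\qquad\langle\ddot w\rangle\ge-\Lambda\|\dot w\|_E^2-C\varepsilon(V_0+V_1).$$
Apply (17b) to $m_1\dot w$ and $n\mathcal Lw$, and use $Q-\|\nabla w\|_E^2\le Z\sqrt Q$. By (11),
$$\langle\mathcal Aw\rangle\ge\frac{m_0}\Lambda(V_1-V_0)+\frac{b_0\Lambda}2Q-C\Lambda Z\sqrt Q-C\varepsilon(V_0+V_1).\tag{19}$$

On the right side of (16), use $Ew_\xi=E_\xi/\Lambda+O(\pi_\xi\Lambda w_\xi^2E)$. In the term $\beta E_\xi$, move the difference from $E$ onto $\beta$, where it is of order $\nu$. For $\Lambda\varepsilon\le1$, this gives
$$\langle g\rangle\le-\langle r\rangle+C\nu\int_{t_0}^{t_1}V\,dt+CQ+C\varepsilon(V_0+V_1).\tag{20}$$

Now insert (18) into (19). Choose $\varrho$ so that the resulting term $C\Lambda\sqrt\varrho\,Q$ is at most $b_0\Lambda Q/8$. Choose $\Lambda$ so that the same holds for the term $CQ$ in (20). Young's inequality gives, with $C'$ depending on $\varrho$ and $\Lambda$,
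$$\frac{m_0}\Lambda(V_1-V_0)+\frac{b_0\Lambda}8Q\le\langle C'r^2-r\rangle+C\nu\int_{t_0}^{t_1}V\,dt+C'\varepsilon(V_0+V_1).$$
For small $\varepsilon$, we have $C'\varepsilon\le m_0/(3\Lambda)$ and $C'r^2-r\le|r|-r\le2\bar r$. Thus
$$V_1+cQ\le2V_0+C\int_{t_0}^{t_1}\bar r\,V\,dt .$$
This holds with $t_1$ replaced by any time in $[t_0,t_1]$, so Grönwall's inequality proves (15). For $\varphi=0$, every step applies equally to sums over one period. ∎

### C. Estimates across scales

We extend $\gamma(\cdot,t)$ to $\mathbb R^d$ by multilinear interpolation, so that it is $\sqrt d\,\varepsilon$-Lipschitz. With $\bar\varepsilon=2\sqrt d\,\varepsilon$, define
$$\mathsf L(a)=\max_{|p|\le\bar\varepsilon}\big(p\cdot a-H(p)\big),\qquad\mathcal T_t\phi(x)=\min_{x'}\Big[\phi(x')+t\,\mathsf L\Big(\frac{x-x'}t\Big)\Big].$$
We let $\mathcal T_0$ be the identity. Thus $\mathcal T_t$ is the Hopf–Lax operator of the exact dispersion relation (12).

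By uniform convexity of $H$, the gradient of $\mathsf L$ is the maximizing $p$ and is $C$-Lipschitz. Moreover, $\bar\varepsilon|a|-C\varepsilon^2\le\mathsf L(a)\le\bar\varepsilon|a|$. The function $t\,\mathsf L(x/t)$ solves $\partial_t\varphi+H(\partial_x\varphi)=0$, and its time derivative lies in $[-C\varepsilon^2,0]$.

The square-root error in the next proposition is the familiar one for monotone approximations of Hamilton–Jacobi equations [17].

**Proposition IV.3.** *There is a constant $C_1\ge d$ such that, for $0\le t_0\le t_1\le T$ and $\tau\ge\max\{t_1-t_0,\varepsilon^{-2}\}$,*
$$\|\gamma(t_1)-\mathcal T_{t_1-t_0}\gamma(t_0)\|_\infty\le\mathsf e(\tau):=C_1(\varepsilon\sqrt\tau+\delta\tau).\tag{21}$$

*Proof.* We apply Lemma IV.2 twice, with $\nu=C\varepsilon/\sqrt\tau$. In both cases $w$ is $C\varepsilon$-Lipschitz, so $V(t_1)\ge c\,\varepsilon^{-d}e^{\Lambda w(x,t_1)}$ for every $x$. In both cases we will check that $V(t_0)\le C\tau^{d/2}e^{C\varepsilon\sqrt\tau}$. Since $\varepsilon\sqrt\tau\ge1$, (6) and (15) then give
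$$w(\cdot,t_1)\le C(\varepsilon\sqrt\tau+\delta\tau).$$

*Upper bound.* Fix $x'$ and let $\tau_1=\sqrt\tau/\varepsilon$. Choose a smooth $\theta(t)\ge\tau_1/2$ with $0\le\dot\theta\le1$, $|\ddot\theta|\le C/\tau_1$, and $\theta=t-t_0+\tau_1$ for $t\ge t_0$. Take $\varsigma=1$ and
$$\varphi(x,t)=\gamma(x',t_0)+\theta(t)\,\mathsf L\big((x-x')/\theta(t)\big).$$
The spatial second derivatives of $\varphi$ are $O(1/\tau_1)$. The identity $\partial_t\varphi=-\dot\theta H(\partial_x\varphi)$ gives the same bound for the other second derivatives. It also shows that $F=u^*$ along $\varphi$ for $t\ge t_0$.

Initially, $w(x,t_0)\le C\varepsilon\sqrt\tau-\frac12\bar\varepsilon|x-x'|$, which gives the bound on $V(t_0)$. Finally, $\theta\,\mathsf L((x-x')/\theta)$ is nonincreasing in $\theta$. Minimizing over $x'$ yields the upper bound in (21).

*Lower bound.* Let $W(\cdot,t)=\mathcal T_{\max\{t-t_0+\sqrt\tau,\,0\}}\gamma(t_0)$. This function is $\bar\varepsilon$-Lipschitz in $x$ and $C\varepsilon^2$-Lipschitz in $t$. For $t>t_0-\sqrt\tau$, it solves $\partial_tW+H(\partial_xW)=0$ wherever it is differentiable, because a classical solution touches it from above.

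Let $\varphi^0$ be its space-time mollification with radius $\sqrt\tau$. Then $|\varphi^0-W|\le C\varepsilon\sqrt\tau$, and the second derivatives of $\varphi^0$ are $O(\varepsilon/\sqrt\tau)$. Jensen's inequality gives $\partial_t\varphi^0+H(\partial_x\varphi^0)\le0$ for $t\ge t_0$.

Fix $x_0$, and take $\varsigma=-1$ and
$$\varphi=\varphi^0-\sqrt{1+|x-x_0|^2/\tau}.$$
The added term changes $H(\partial_x\varphi)$ and the second derivatives by $O(\varepsilon/\sqrt\tau)$. It also gives $w(x,t_0)\le C\varepsilon\sqrt\tau-|x-x_0|/\sqrt\tau$, and hence the bound on $V(t_0)$. Evaluating $w$ at $(x_0,t_1)$ yields the lower bound in (21). ∎

**Lemma IV.4 (Coarse angle bound).** *For all $A\ge1$, $0\le t\le T$ and $x,x'\in\mathbb R^d$,*
$$|\gamma(x,t)-\gamma(x',t)|\le C\big(\varepsilon_0+\sqrt\delta\log(2+N\varepsilon)+\varepsilon A^{-1/4}\big)|x-x'|+C\big(\sqrt A+A\delta/\varepsilon^2\big).\tag{22}$$

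*Proof.* Let $P(\tau)$ be the least $P\ge0$ such that
$$|\gamma(x,t)-\gamma(x',t)|\le P|x-x'|+2\mathsf e(\tau)$$
for all $x,x'$ and $t\in[0,T]$. The spatial oscillation of $\gamma$ is at most $dN\varepsilon$, so $P(\tau)=0$ for $\tau\ge N^2$. We claim that, for $\tau\ge\varepsilon^{-2}$,
$$P(\tau)\le\max\Big\{\sqrt d\,\varepsilon_0,\ P(2\tau)+C\sqrt{\mathsf e(\tau)/\tau}\Big\}.$$

If $t\le\tau$, then $\gamma(t)$ lies within $\mathsf e(\tau)$ of $\mathcal T_t\gamma(0)$, which is $\sqrt d\,\varepsilon_0$-Lipschitz.

If $t>\tau$, then $\gamma(t)$ lies within $\mathsf e(\tau)$ of $\mathcal T_\tau\phi$, where $\phi=\gamma(t-\tau)$. At a point $x$ of differentiability with minimizer $x'$, the gradient $p$ of $\mathcal T_\tau\phi$ is the gradient of $\mathsf L$ at $(x-x')/\tau$. Minimality gives
$$\phi(x'+a)\ge\phi(x')+p\cdot a-C|a|^2/\tau\qquad\text{for all }a\in\mathbb R^d.$$
Taking $a$ in the direction of $p$, we obtain
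$$|p|\le P(2\tau)+2\mathsf e(2\tau)/|a|+C|a|/\tau .$$
The choice $|a|=\sqrt{\tau\,\mathsf e(\tau)}$ proves the claim.

Now sum over the scales $\tau=2^rA\varepsilon^{-2}<N^2$, $r\ge0$. There are at most $C\log(2+N\varepsilon)$ of them, and each contributes at most $C(\sqrt\delta+\sqrt\varepsilon\,\tau^{-1/4})$. The second terms form a geometric series, and (22) follows. ∎

### D. Size-uniform synchronization

We now state the main result.

**Theorem IV.5.** *Consider (1) on a rectangular lattice under Assumptions 1 and 2. There are $c_0,C_0>0$, depending only on the component parameters and $d$, with the following property. If $|u_k(t)-u^*|\le\delta$ for all $k$ and $t$, and $[z(0)]+\Gamma_N(\delta)\le c_0$, then*
$$[z(t)]\le C_0\big([z(0)]+\Gamma_N(\delta)\big)\qquad\text{for all }t\ge0.\tag{23}$$
*If also $\int_0^\infty\|u(t)-u^*\|_\infty\,dt<\infty$, then $z(t)$ converges to a point of $\mathcal S(z^*)$.*

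*Proof.* We show that there is $c_1>0$ such that, whenever $0<\varepsilon\le c_1$ and $\varepsilon_0+\Gamma_N(\delta)\le c_1\varepsilon$, we have $|\nabla\gamma|,|\dot\gamma|<\varepsilon$ for all time. By (7), this implies (23).

Suppose that no such $c_1$ exists. Then there is a sequence of lattices, inputs and solutions with $\varepsilon\to0$ and $\varepsilon_0+\Gamma_N(\delta)=o(\varepsilon)$, for which $\max\{\|\nabla\gamma\|_\infty,\|\dot\gamma\|_\infty\}$ first reaches $\varepsilon$ at a time $T$. Since $\Gamma_N(\delta)\ge c\min\{N\delta,\sqrt\delta\}$, we have $\delta=o(\varepsilon)$. Hence (13) holds.

*Step 1: a line angle reaches $\varepsilon$.* By (14a),
$$|\nabla\gamma(k,t)-\nabla\gamma(k',t)|\le C\big(\varepsilon|k-k'|/R+R(\varepsilon^2+\delta)+\varepsilon_0\big).\tag{24}$$
Letting $R\to\infty$ slowly shows that all second differences of $\gamma$ are $o(\varepsilon)$. By (14b), $\dot\gamma=o(\varepsilon)$ as well. So at time $T$, a line angle at some node $k_0$ has modulus $\varepsilon$.

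*Step 2: $\delta=o(\varepsilon^2)$.* The oscillation of $\gamma$ is at most $dN\varepsilon$. Hence $\|S_R\nabla\gamma\|_\infty\le\varepsilon/2$ when $R$ is a large multiple of $N$, and (14a) gives $\varepsilon\le CN(\varepsilon^2+\delta)$.

If $\delta/\varepsilon^2$ were bounded below along a subsequence, we would get $\varepsilon=O(\min\{N\delta,\sqrt\delta\})=O(\Gamma_N(\delta))$, a contradiction. Thus $\delta=o(\varepsilon^2)$. It follows that
$$\sqrt\delta\log(2+N\varepsilon)\le\Gamma_N(\delta)+\sqrt\delta\log(2\varepsilon/\sqrt\delta)=o(\varepsilon),$$
where all terms are zero if $\delta=0$.

*Step 3: the rescaled limit.* Consider the functions
$$\gamma(k_0+x/\varepsilon,\,T+t/\varepsilon^2)-\gamma(k_0,T),\qquad t\le0 .$$
They are uniformly Lipschitz in $x$. In the original time variable, (14c) with $R=1+\sqrt{|t-t'|}$ gives
$$|\gamma(k,t)-\gamma(k,t')|\le C\big(\varepsilon+\varepsilon\sqrt{|t-t'|}+\varepsilon^2|t-t'|\big).$$
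Along a subsequence, the rescaled functions therefore converge locally uniformly to a continuous function $\Theta$, and $\varepsilon^2T\to T_\infty\in[0,\infty]$.

By (24) with $R=\sqrt{|k-k'|/\varepsilon}$, the rescaled differences $\varepsilon^{-1}\nabla\gamma$ are uniformly $\frac12$-Hölder in $x$, up to an error $o(1)$. They are thus uniformly close to difference quotients of the rescaled functions with a small fixed step. Consequently, they converge locally uniformly to $\partial_x\Theta$, which is continuous. In particular,
$$|\partial_x\Theta(0,0)|\ge1 .$$

By Step 1, $\gamma_\xi=l\cdot\nabla\gamma+o(\varepsilon)(1+|\xi|^2)$. The expansion of $F(p,0)$ shows that $-\frac12\int\operatorname{Re}h(\xi)\,(l\cdot p)^2\,d\xi=a_0|p|^2$. Expanding (6) to second order therefore gives
$$\mathcal A\gamma=f-a_0|\nabla\gamma|^2+o(\varepsilon^2),$$
with the Euclidean norm. Divide by $\varepsilon^2$ and move $\mathcal A$ onto a smooth test function. Since its symbol is $m_0s+b_0|q|^2$ to leading order, we obtain
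$$m_0\partial_t\Theta=b_0\partial_x^2\Theta-a_0|\partial_x\Theta|^2\qquad\text{for }-T_\infty<t<0$$
in the sense of distributions.

The gradient is bounded, so $\Theta$ is smooth there by parabolic regularity [16]. The Cole–Hopf transform $\psi=e^{-a_0\Theta/b_0}$ solves $m_0\partial_t\psi=b_0\partial_x^2\psi$. It grows at most exponentially in $x$, so it is represented by the heat kernel.

*Step 4: the limit has zero gradient.* If $T_\infty<\infty$, then $\Theta(\cdot,-T_\infty)$ is constant, because $\varepsilon_0=o(\varepsilon)$. Hence $\Theta(\cdot,0)$ is constant, a contradiction.

Let $T_\infty=\infty$. By (22) and Step 2, for every $A\ge1$ and $t\le0$,
$$|\Theta(x,t)-\Theta(0,t)|\le CA^{-1/4}|x|+C\sqrt A .$$
Let $\mathbb E$ denote expectation under the density proportional to $e^{-|x|^2/(4\tau)}\psi(x,-m_0\tau/b_0)$. Then $\partial_x\log\psi(0,0)=\mathbb E[x]/(2\tau)$. Jensen's inequality and the bound on $\Theta$ give
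$$\frac{\mathbb E|x|^2}{8\tau}\le\log\mathbb E\,e^{|x|^2/(8\tau)}\le C\big(\sqrt A+A^{-1/2}\tau\big).$$
Thus $|\partial_x\Theta(0,0)|^2\le C(\sqrt A/\tau+A^{-1/2})$. Letting $\tau\to\infty$ and then $A\to\infty$ gives a contradiction. This proves (23).

*Step 5: convergence.* Suppose that $\|u-u^*\|_\infty$ is integrable. Then $\|f\|_\infty$ is integrable on $[0,\infty)$. After reducing $c_0$, apply Lemma IV.2 over one period, with $\varphi=0$, $\nu=0$ and both signs. It shows that $\gamma$ is bounded and that $\nabla\gamma$ and $\dot\gamma$ are square integrable.

The time derivatives of $\nabla\gamma$ and $\dot\gamma$ are bounded, so both tend to zero. By (7), $[z(t)]\to0$. Finally, $\mathcal A\gamma$ equals $f$ up to quadratic terms, so it is integrable on $[0,\infty)$. By (11), the spatial mean of $\dot\gamma$ is $m^{-1}$ applied to the mean of $\mathcal A\gamma$, and is integrable too. Hence $\gamma(t)$ converges, and so does $z(t)$. ∎

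### E. Worst-case fluctuations

We next show that (23) is sharp. The construction nests exact traveling waves of increasing slope. Each wave occupies a window that moves at the group velocity of the previous one.

**Theorem IV.6.** *Consider (1) on a rectangular lattice under Assumption 1, with $z(0)=z^*$.*

*i) If $\Gamma_N(\delta)\le c$, then some smooth input with $|u-u^*|\le\delta$ drives a line angle to at least $c\,\Gamma_N(\delta)$.*

*ii) Let $\theta>0$. Suppose that $p\mapsto H(pe_1)$ extends to a $C^2$ solution of $F(pe_1,-H)=u^*$ on $[0,\theta]$. Then, for all large $N$, some smooth input with*
$$|u-u^*|\le C_\theta/\log^2N,\qquad|\dot u|\le C_\theta/\sqrt N$$
*drives a line angle to $\theta$.*

*Proof.* We use profiles that depend only on $t$ and $x=k_1-(N+1)/2$, and we treat $p$ as a scalar. For i), fix a small $\theta$ such that $H$ is defined on $[0,\theta]$. Constants in this proof may depend on $\theta$.

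Let $B=2(1+\max_{[0,\theta]}|H''|)$. Take $\sigma\in(0,1]$ and an integer $J\ge1$ with $J\sigma\le\theta$. Set
$$p_r=r\sigma,\qquad\ell_r=\tfrac12NB^{-r},\qquad\Pi_r(x,t)=p_rx-H(p_r)t,$$
and suppose that $\ell:=\ell_{J-1}\ge2$. Let $\chi$ be smooth, supported in $(-1,1)$, and equal to $1$ on $[-\frac12,\frac12]$. Define
$$\chi_r=\chi\Big(\frac{x-H'(p_r)t}{\ell_r}\Big)\chi\Big(\frac{\sigma t}{\ell_r}\Big),\qquad\varphi=\sum_{r=0}^{J-1}\chi_r\,(\Pi_{r+1}-\Pi_r).$$

By the choice of $B$, $\chi_r=1$ on the support of $\chi_{r+1}$. Locally, therefore, $\varphi=\Pi_r+\phi$ for some $r$, where $\phi=\chi_r(\Pi_{r+1}-\Pi_r)$. Since $\Pi_{r+1}-\Pi_r=\sigma(x-H'(p_r)t)+O(\sigma^2)\,t$, we have
$$|\partial_x\phi|\le C\sigma,\qquad|\partial_t\phi+H'(p_r)\partial_x\phi|\le C\sigma^2 .$$
All second and third derivatives of $\varphi$ are $O(\sigma/\ell)$.

Expand $F$ about $(p_r,-H(p_r))$, where $\partial_pF=H'(p_r)\,\partial_\Omega F$. Together with (9), this gives
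$$|\mathcal F[\varphi]-u^*|\le C_2(\sigma^2+\sigma/\ell).\tag{25}$$
Differentiating (5) also gives $|\partial_t\mathcal F[\varphi]|\le C\sigma/\ell$.

Since $H'(0)=0$, the profile is supported in $|x|<N/2$ and in a bounded time interval. Its reflected extension is smooth and satisfies the same bounds, because $F$ is even in $p$. At $t=0$, the profile has slope $J\sigma$ on $|x|\le\ell/2$, an interval that contains a line. After a shift in time, Lemma III.1 realizes it from $z^*$ with the input $u=\mathcal F[\varphi]$.

For i), let $\sigma_0=\sqrt{\delta/(2C_2)}$ and distinguish two cases.

- If $N\sigma_0\le2$, take $J=1$ and $\sigma=N\sigma_0^2/2$.
- If $N\sigma_0>2$, take $\sigma=\sigma_0$ and $J=1+\lfloor\log_B(N\sigma_0/2)\rfloor$, so that $\ell\ge1/\sigma_0$.

In both cases the right side of (25) is at most $\delta$, and $J\sigma\asymp\Gamma_N(\delta)$. The constraints on $\sigma$, $J\sigma$ and $\ell$ hold when $\Gamma_N(\delta)$ is small.

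For ii), take $J=\lceil\frac12\log_BN\rceil$ and $\sigma=\theta/J$. Then $\ell\ge\sqrt N/2$, and both bounds follow. ∎

## V. SUFFICIENT CONDITIONS AND THE POLE-SLIP MARGIN

### A. Explicit parameter conditions

Let $\tau_{ac}=\max\{L_f/R_f,\ C_f/G_f,\ L_\ell/R_\ell\}$. Consider an AC-side condition and a DC-side condition:
$$\operatorname{Im}\zeta(0)>0,\qquad\operatorname{Im}\zeta(4d)>0,\qquad\operatorname{Re}\zeta(0)\ne0,\tag{26a}$$
$$K_p>\frac{\eta\mu^2\tau_{ac}}{4R_f}\Big(v_{dc}^*+\frac{u^*}{K_p}\Big).\tag{26b}$$
Neither involves $N$ or the DC capacitance.

**Proposition V.1.** *Conditions (26) imply Assumptions 1 and 2. They also imply that $H$ extends to a smooth solution of $F(p,-H(p))=u^*$ for all $p$.*

*Proof.* For $\operatorname{Re}s\ge0$, let $(i,v,i_\ell)$ solve
$$(Z_R+sL_f)i+v=1,\quad(Z_C+sC_f)v=i-\sqrt\lambda\,i_\ell,\quad(Z_\ell+sL_\ell)i_\ell=\sqrt\lambda\,v .$$
Then $y=i$. The power balance and differentiation of (2) give
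$$\operatorname{Re}y\ge R_f|i|^2+G_f|v|^2+R_\ell|i_\ell|^2,\qquad\partial_sy=-L_fi^2+C_fv^2-L_\ell i_\ell^2 .$$
Hence $|y|\le1/R_f$ and $|\partial_sy|\le\tau_{ac}/R_f$.

By (3) and (10), $\Delta(0,\lambda)=\lambda b(\lambda)$, where $b=\kappa\operatorname{Im}\zeta/|\zeta|^2$. Since $\zeta$ is affine, (26a) makes $b$ positive on $[0,4d]$. Moreover, for $\operatorname{Re}s\ge0$,
$$\operatorname{Re}\frac{\Delta(s,\lambda)-\Delta(0,\lambda)}s\ge\frac{K_p}\eta-\frac{\kappa\tau_{ac}}{R_f}>0 .$$
Thus $\operatorname{Re}(\Delta/s)>0$ for $s\ne0$, and $m_0,b_0>0$. This proves Assumption 1. Assumption 2 is part of (26a).

With $v_{dc}=v_{dc}^*+\Omega/\eta$, the equation $F=u^*$ reads
$$v_{dc}\big(K_p+\tfrac{\mu^2}4\operatorname{Re}y\big)=K_pv_{dc}^*+u^* .$$
A root exists for every $p$, and every root satisfies $0<v_{dc}\le v_{dc}^*+u^*/K_p$. At every root, (26b) gives
$$\partial_\Omega F\ge\frac{K_p}\eta-\frac{\mu^2v_{dc}\tau_{ac}}{4R_f}>0 .$$
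The root is therefore unique and depends smoothly on $p$. ∎

We say that a *pole slip* occurs when a line angle completes a full turn. Let $\delta_N$ be the infimum of $\sup_{k,t}|u_k(t)-u^*|$ over all inputs that cause a pole slip from $z^*$.

**Corollary V.2 (Pole-slip margin).** *Under (26), for every rectangular lattice with $N$ sufficiently large,*
$$\frac c{\log^2N}\le\delta_N\le\frac C{\log^2N}.$$

*Proof.* If $\delta\le c/\log^2N$ with $c$ small, then $\Gamma_N(\delta)\le2\sqrt c$, and Theorem IV.5 excludes a pole slip. The upper bound follows from Proposition V.1 and Theorem IV.6 ii) with $\theta=2\pi$. ∎

### B. Results in context

Theorems IV.5 and IV.6 describe two regimes. For $\delta\le N^{-2}$, the worst line angle is of order $N\delta$, as a linear analysis would predict. For larger $\delta$, the effective line losses, which are quadratic in the angles, absorb imbalances locally. The network size then enters only through a logarithm.

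This improvement is due to the transfer conductances. Suppose that they vanish at nominal frequency, that is, $\operatorname{Re}\zeta\equiv0$. Then $F(p,0)=u^*$ for all $p$. By (9) and Lemma III.1, the profile $\varphi=2\pi x\,\chi(2x/N)\chi(t/N^2)$ produces a pole slip with an input of amplitude $O(1/N)$.

For $\delta=0$, Theorem IV.5 shows that the region of attraction of $\mathcal S(z^*)$ contains $\{[z]\le c_0\}$ for every $N$. On a long feeder, this set includes states whose end-to-end angle is many turns.

The bound (23) also covers load currents of amplitude $\delta$ added to the capacitor equation, since they change $f$ and the AC states only by $O(\delta)$. On the other hand, a fixed ramp-rate limit on the sources does not improve the order of the margin, by the bound on $\dot u$ in Theorem IV.6 ii).

## VI. NUMERICAL EXAMPLE

We evaluate (26) for the component values of [1, Table I], in SI units, and take $\omega^*=100\pi$.

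| Part | Parameters |
|---|---|
| DC side and control | $v_{dc}^*=1000$, $K_p=0.099$, $\eta=3.142\cdot10^{-4}$, $\mu=0.33$ |
| Filter and load | $R_f=0.2$, $L_f=5\cdot10^{-4}$, $C_f=10^{-5}$, $G_f=0.1$ |
| Lines | $R_\ell=0.2$, $L_\ell=5\cdot10^{-5}$ |

These values give $\tau_{ac}=2.5\cdot10^{-3}$, the nominal input $u^*\approx2.67$ of Section III-A, and
$$\zeta(\lambda)\approx(0.207+0.023j)+\lambda\,(0.201+0.163j).$$
Thus (26a) holds in every dimension. The right side of (26b) is about $1.1\cdot10^{-4}$, far below $K_p$. Theorems IV.5 and IV.6 and Corollary V.2 therefore apply to feeders and rectangular meshes built from these components.

## VII. CONCLUSIONS

We determined, up to constants, how much input fluctuation a full-order lattice of identical matching-controlled converters tolerates near its uniform steady state. Under a size-uniform eigenvalue condition and a nonzero effective line conductance, the worst line angle is of order $\sqrt\delta\log(1+N\sqrt\delta)$ while this quantity is small. Under (26), the pole-slip margin is of order $1/\log^2N$.

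Our constants come partly from a compactness argument and are not numerical design values. Explicit constants, irregular topologies and random fluctuations remain open.

## REFERENCES

[1] T. Jouini and Z. Sun, "Steady state characterization and frequency synchronization of a multi-converter power system on high-order manifold," arXiv:2007.14064, 2020.

[2] C. Arghir, T. Jouini, and F. Dörfler, "Grid-forming control for power converters based on matching of synchronous machines," *Automatica*, vol. 95, 2018.

[3] H.-D. Chiang, "Study of the existence of energy functions for power systems with losses," *IEEE Trans. Circuits Syst.*, vol. 36, 1989.

[4] F. Dörfler and F. Bullo, "Synchronization and transient stability in power networks and nonuniform Kuramoto oscillators," *SIAM J. Control Optim.*, vol. 50, 2012.

[5] D. Lee, L. Aolaritei, T. L. Vu, and K. Turitsyn, "Robustness against disturbances in power systems under frequency constraints," *IEEE Trans. Control Netw. Syst.*, vol. 6, 2019.

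[6] S. H. Strogatz and R. E. Mirollo, "Phase-locking and critical phenomena in lattices of coupled nonlinear oscillators with random intrinsic frequencies," *Physica D*, vol. 31, 1988.

[7] N. Kopell and G. B. Ermentrout, "Symmetry and phaselocking in chains of weakly coupled oscillators," *Commun. Pure Appl. Math.*, vol. 39, 1986.

[8] H. Sakaguchi, S. Shinomoto, and Y. Kuramoto, "Mutual entrainment in oscillator lattices with nonvariational type interaction," *Prog. Theor. Phys.*, vol. 79, 1988.

[9] P. Östborn, "Frequency entrainment in long chains of oscillators with random natural frequencies in the weak coupling limit," *Phys. Rev. E*, vol. 70, 016120, 2004.

[10] J. P. Moroney and P. R. Eastham, "Synchronization in disordered oscillatory media: a nonequilibrium phase transition for driven-dissipative bosons," arXiv:2101.05776, 2021.

[11] F. P. Maiale, "Predicting phase memory and slow relaxation in synchronized networks," arXiv:2611.41024, 2026.

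[12] A. Doelman, B. Sandstede, A. Scheel, and G. Schneider, "The dynamics of modulated wave trains," *Mem. Amer. Math. Soc.*, vol. 199, 2009.

[13] B. de Rijk, "Nonlinear stability and asymptotic behavior of periodic wave trains in reaction–diffusion systems against $C_{\rm ub}$-perturbations," *Arch. Ration. Mech. Anal.*, vol. 248, 2024.

[14] J. Alexopoulos and B. de Rijk, "Nonlinear dynamics of reaction-diffusion wave trains under large and fully nonlocalized modulations," preprint, 2025.

[15] K. Khanin, D. Khmelev, and A. Sobolevskii, "On the velocities of Lagrangian minimizers," *Moscow Math. J.*, vol. 5, 2005.

[16] O. A. Ladyženskaja, V. A. Solonnikov, and N. N. Ural'ceva, *Linear and Quasi-linear Equations of Parabolic Type*. Amer. Math. Soc., 1968.

[17] M. G. Crandall and P.-L. Lions, "Two approximations of solutions of Hamilton–Jacobi equations," *Math. Comp.*, vol. 43, 1984.
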